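# Nearly Tight Memory Bounds for Safe-Optimal and CVaR Control of Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constrained safe-optimal control minimizes the cost of a selection of safe trajectories of probability $\alpha$. Its optimal policies, like those for conditional value-at-risk (CVaR), are computed by appending the accumulated cost to the state. We determine, up to logarithmic factors, how many values this cost state needs in the worst case. We consider finite Markov decision processes with horizon $N$, non-negative stage costs and total cost at most one, and randomized time-varying controllers with $m$ memory values. With $r=\min\{m,N\}/m^2$, the worst-case loss for safe-optimal control is of order $\min\{\alpha,1-\alpha\}\,r$, and the chance constraint holds without relaxation. For CVaR at a fixed level, the loss is of order $\sqrt r$. Uniformly over the horizon, accuracy $\varepsilon$ therefore takes about $1/\varepsilon$ values for the first problem and $1/\varepsilon^2$ for the second. The safe-optimal rate is attained by dynamic programming on nested adaptive grids. The same analysis gives a finite-memory version of the Derman–Strauch theorem for mixed controllers.

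## I. Introduction

A delivery robot should reach its target with high probability and use little energy. Joint chance constrained control expresses this by minimizing the expected cost subject to a lower bound on the probability of a safe trajectory [2]. The resulting policies may fail on purpose when failing is cheap. Schmid et al. [1] therefore proposed *safe-optimal* control, which counts the cost of selected safe trajectories only.

The best input then depends on the cost already incurred. In [1], this cost is appended to the state and gridded. The effect of gridding on safety is bounded there, but its effect on cost is not. The same augmentation is the standard method for CVaR, general utilities and conditional expectations [3]–[6], and its size has motivated surrogate criteria that avoid it [7]. We ask how small the cost state can be made, by any method, for a given accuracy.

Three techniques are available for $m$ cost levels, horizon $N$ and total cost at most one.

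- Deterministic rounding loses $O(N/m)$ [8]. The same accumulation appears in distributional policy evaluation [9, Prop. 1].
- Unbiased rounding, as in approximate counting [10] and categorical distributional learning [11], loses $O(\min\{m^{-1/2},\sqrt N/m\})$. Appendix D recalls the argument.
- If the value function is concave in the cost, keeping $m$ tangents loses $O(m^{-2})$ per step [13], hence $O(N/m^2)$.

For long horizons, none of these bounds improves on $m^{-1/2}$. We show that, up to logarithms, this rate is optimal for CVaR, while the optimal rate for safe-optimal control is $m^{-1}$. For finite Markov decision processes (MDPs) with non-negative costs, our contributions are:

- We determine the worst-case loss of safe-optimal control in terms of $m$, $N$ and $\alpha$, up to logarithmic factors.
- We give an algorithm that attains this rate. Its number of cost levels does not depend on the horizon or on the size of the MDP.
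- We prove a lower bound for CVaR that matches unbiased rounding up to logarithmic factors.
- We show that a mixture of small controllers can reproduce all state–input marginals of any policy, with little loss for all concave Lipschitz functions of the total cost at once.

The algorithm represents controllers by affine functions as in [12], compresses by slopes as in [14], and uses a dyadic partition like the q-digest [15]. The new step is an amortized error analysis based on Takagi's function [16]. The lower bounds adapt the multiscale information argument of Braverman, Garg and Woodruff [17], who showed that tracking $n$ coin flips takes $\Omega(\log n)$ bits. Here the exact coefficient of the logarithm is needed, because it determines the exponent of $m$.

**Outline.** Section II formulates the problem. Section III states the results and the algorithm. Section IV constructs the worst-case examples, and Section V concludes. The remaining proofs are in the Appendix.

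**Notation.** We write $z^+=\max\{z,0\}$ and $\mathbb 1_A$ for the indicator of $A$. The logarithm $\log$ is binary and $\ln$ is natural. For a random variable, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letter $K$ denotes a universal constant that may change between statements.

## II. Preliminaries and Problem Formulation

**Markov Decision Process.** An MDP has states $\mathcal X$, inputs $\mathcal U$, an initial state $x_0$, and kernels $\mathcal Q_k(x'|x,u)$ and stage costs $\ell_k(x,u)$ for $0\le k<N$. A policy $\pi$ draws $u_k$ given the history $h_k=(x_0,u_0,\dots,x_k)$. The total cost is $L=\sum_{k<N}\ell_k(x_k,u_k)$. A terminal cost can be charged in one extra step.

As in [1], the unsafe state is absorbing, so a trajectory is safe exactly when $x_N$ lies in the safe set $\mathcal X^s$. The largest achievable probability of this event is $\alpha_{\max}$.

**Assumption 1.** The sets $\mathcal X$ and $\mathcal U$ are finite, the stage costs are non-negative, and $L\le1$ almost surely under every policy.

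The last condition is a normalization. The gridding abstractions of the physical state and input spaces in [1] satisfy the assumption after rescaling.

We use the Derman–Strauch theorem [18]: for every policy, some randomized Markov policy has the same law of $(x_k,u_k)$ for each $k<N$, and hence the same law of $x_N$.

**Safe-Optimal Control.** For $\alpha\in(0,1)$, let
$$J_\alpha(\pi)=\min\big\{\mathbb E^\pi[aL]:\ 0\le a(h_N)\le\mathbb 1_{\mathcal X^s}(x_N),\ \mathbb E^\pi[a]=\alpha\big\},\qquad J_\alpha^\star=\min_\pi J_\alpha(\pi).$$
We set $J_\alpha(\pi)=\infty$ if the safety of $\pi$ is below $\alpha$. This is the problem of [1]. There the constraint is $\mathbb E^\pi[a\mathbb 1_{\mathcal X^s}(x_N)]\ge\alpha$, but since $L\ge0$, the weight can be set to zero on unsafe trajectories and scaled down.

The criterion $J_\alpha$ concerns the lower tail of the cost. Its upper-tail counterpart at level $\beta\in(0,1)$ is [19]
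$$\mathrm{CVaR}_\beta(\pi)=\min_{t\in\mathbb R}\big\{t+\beta^{-1}\mathbb E^\pi(L-t)^+\big\}.$$

**Finite-Memory Controllers.** An *$m$-state controller* has a memory $y_k\in\{1,\dots,m\}$, a law for $y_0$, and kernels
$$u_k\sim\pi_k(\cdot\,|x_k,y_k),\qquad y_{k+1}\sim\tau_k(\cdot\,|x_k,y_k,u_k,x_{k+1}).$$
This covers every cost grid with $m$ levels, including grids that depend on time and state. The memory need not represent a cost at all. The weight $a$ belongs to the criterion and may still depend on the whole history.

A *mixed* $m$-state controller draws an $m$-state controller at random before time zero. The draw is not counted as memory.

**Problem Formulation.** Define the worst-case loss
$$\Delta_\alpha(m,N)=\sup\Big(\inf_{\pi\ m\text{-state}}J_\alpha(\pi)-J_\alpha^\star\Big).$$
The supremum is over all MDPs of horizon $N$ that satisfy Assumption 1 and $\alpha\le\alpha_{\max}$. Define $\Delta^{\rm CVaR}_\beta(m,N)$ in the same way, without a safety constraint. Our aim is to determine both quantities.

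## III. Methodology

Throughout, we write
$$r=\frac{\min\{m,N\}}{m^2},\qquad\bar\alpha=\min\{\alpha,1-\alpha\}.$$

### A. The Price of a Finite Cost State

**Theorem III.1 (Safe-Optimal Control).** For all $m\ge1$, $N\ge6$ and $\alpha\in(0,1)$,
$$\frac{\bar\alpha\,r}{K\log^5(2m)}\le\Delta_\alpha(m,N)\le K\,\bar\alpha\,r\,\log^4\frac m{\bar\alpha}.$$

**Theorem III.2 (CVaR).** For all $m\ge1$, $N\ge6$ and $\beta\in(0,1)$,
$$\frac{(1-\beta)\sqrt r}{K\log^{5/2}(2m)}\le\Delta^{\rm CVaR}_\beta(m,N)\le4\sqrt{r/\beta}.$$

The lower bounds also hold for mixed controllers and are proved in Section IV. The upper bounds are proved in Appendices B and D.

For fixed $\alpha$ and $\beta$, and up to logarithms, the worst-case number of memory values needed for loss $\varepsilon$ is as follows.

| Criterion | Horizon $N$ | Uniformly in $N$ |
|---|---|---|
| Safe-optimal | $\min\{1/\varepsilon,\sqrt{N/\varepsilon}\}$ | $1/\varepsilon$ |
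| CVaR | $\min\{1/\varepsilon^2,\sqrt N/\varepsilon\}$ | $1/\varepsilon^2$ |

### B. Approximate Policy Computation

We describe the algorithm for a slightly more general objective. Let $f_k(x,u)$ be arbitrary real functions and $F=\sum_{k<N}f_k(x_k,u_k)$. For each state $x$, let $\mathcal A(x)\subset[0,1]\times\mathbb R$ be finite and non-empty. The objective is
$$\mathbb E[aL+v+F],\qquad\text{with }(a,v)\in\mathcal A(x_N)\text{ chosen at time }N.\tag{1}$$
The Lagrangian of the safe-optimal problem with multiplier $\lambda\ge0$ is the case $F=0$ and
$$\mathcal A(x)=\{(0,0),(1,-\lambda)\}\ \text{ for }x\in\mathcal X^s,\qquad\mathcal A(x)=\{(0,0)\}\ \text{ otherwise}.\tag{2}$$

The algorithm has parameters $\kappa\in(0,1]$ and $\delta=2^{-j}$, where $j\ge1$ is an integer. Put
$$R=2/\delta,\qquad D=3j+1,\qquad\mathbb L=\delta^2\mathbb Z\cap[0,R],\qquad\omega(p)=\delta+\min\{p,1-p\}.$$
Bisecting $[0,R]$ a total of $D$ times gives intervals of length $\delta^2$. On $[0,1]$, the function $\omega$ is concave and $1$-Lipschitz, with values in $[\delta,1]$.

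**Rounding.** Round each stage cost to one of the two neighbouring multiples of $\delta^2$, without bias and with fresh randomness. Call the result $\hat\ell_k$, and put $\hat L=\sum_k\hat\ell_k$.

The rounding errors are martingale differences with conditional variances at most $\delta^2\ell_k$. Hence, even for a controller that reacts to them,
$$\|\hat L-L\|_2\le\delta.\tag{3}$$

**Backward Recursion.** We maintain functions $V_k(x,\cdot)$ on $[0,\infty)$. Each is the minimum of a list of lines with slopes in $[0,1]$. Start with $V_N(x,c)=\min_{(a,v)\in\mathcal A(x)}(ac+v)$, and let
$$W_k(x,c)=\min_u\Big\{f_k(x,u)+\mathbb E\big[V_{k+1}(x',c+\hat\ell_k)\,\big|\,x,u\big]\Big\}.$$

A *plan* at $(k,x)$ consists of an input $u$ and, for each outcome $(\hat\ell_k,x')$, one line in the list of $V_{k+1}(x',\cdot)$. Inserting these choices into the expression above gives a line in $c$. The function $W_k(x,\cdot)$ is the minimum of these lines over all plans.

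For $b\in\mathbb L$, let $t_b$ be the line of a plan that is minimal at $b$, with ties broken by a fixed rule. Its slope $p_b\in[0,1]$ is non-increasing in $b$.

**Adaptive Grid.** Start from $[0,R]$. Bisect an interval $[b,b']$ whenever $b'-b>\delta^2$ and at least one of the following holds:
$$p_b-p_{b'}>\tfrac\kappa2\min\{\omega(p_b),\omega(p_{b'})\},\qquad b'-b>\kappa(1+b).\tag{4}$$
Call the final intervals *cells*, and let $G_k(x)$ be the set of their endpoints. Set
$$V_k(x,c)=\min_{b\in G_k(x)}t_b(c).$$

**Execution.** The memory at time $k$ is the index of a point of $G_k(x_k)$, initially the point $0$. The controller applies the input of the associated plan, samples $\hat\ell_k$, observes $x_{k+1}$, and moves to the line that the plan prescribes.

Let $(\hat a,\hat v)$ be the terminal line reached. By backward induction, this controller satisfies
$$\mathbb E[\hat a\hat L+\hat v+F]=V_0(x_0,0).\tag{5}$$
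To enforce the chance constraint, we bisect on $\lambda$ and randomize between two controllers, as in [2].

**Theorem III.3 (Policy Computation).** Let Assumption 1 hold, let $\alpha\in(0,1)$ with $\alpha\le\alpha_{\max}$, and let $\varepsilon,\zeta\in(0,\frac12]$. There is an $m$-state controller $\pi$ with $m\le K\varepsilon^{-1}\log^3(1/\zeta)$, safety at least $\alpha$, and
$$J_\alpha(\pi)\le J^\star_\alpha+\varepsilon\min\{J^\star_\alpha,1-\alpha\}+\zeta.$$
If $\alpha<\alpha_{\max}$, it can be computed in
$$O\Big(T\,m\log m\,\log\frac1{\zeta(\alpha_{\max}-\alpha)}\Big)$$
arithmetic operations. Here $T$ is the number of tuples $(k,x,u,x')$ with $\mathcal Q_k(x'|x,u)>0$.

The proof is in Appendix B. The error is relative except for $\zeta$, which enters the memory and running time only logarithmically. One pass of ordinary dynamic programming takes on the order of $T$ operations.

The horizon drops out for the following reason. Discarding lines causes an error proportional to the distance from the current cost to the grid. The grid can change at every step, but all grids come from one dyadic tree. The sum of the distances to all $D$ levels of this tree pays for these errors, and spending a cost $\ell$ raises this sum by at most $D\ell$.

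### C. Preserving All Marginals

The Derman–Strauch theorem preserves all expected additive costs but can change the law of $L$. The next result quantifies how much of this law $m$ memory values recover.

**Theorem III.4 (Finite-Memory Mimicking).** Under Assumption 1, for every policy $\pi$ and every $m\ge1$ there is a mixed $m$-state controller $\pi'$ with the following properties.

1. The laws of $(x_k,u_k)$ for $k<N$, and the law of $x_N$, agree under $\pi$ and $\pi'$.
2. For every $\varphi:\mathcal X\times[0,1]\to\mathbb R$ that is concave and $1$-Lipschitz in its second argument,
$$\mathbb E^{\pi'}\varphi(x_N,L)\le\mathbb E^\pi\varphi(x_N,L)+Kr\log^4(2m).$$

The proof is in Appendix C. In particular, $\pi'$ has exactly the safety of $\pi$.

The choices $\varphi=\pm\mathbb 1_{\mathcal X^s}(x)L$ show that $\pi'$ also matches $\mathbb E[L\mathbb 1_{\mathcal X^s}(x_N)]$ within the stated error. The identity
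$$J_\alpha(\pi)=\sup_\lambda\big\{\lambda\alpha-\mathbb E^\pi[\mathbb 1_{\mathcal X^s}(x_N)(\lambda-L)^+]\big\}$$
shows that the same $\pi'$ loses at most this error in $J_\alpha$ for all $\alpha$ at once.

The examples below show that the rate $r$ is optimal up to logarithms, and that the theorem fails for convex $\varphi$.

## IV. Worst-Case Examples

Both examples first generate a cost that no small memory can track, and then reward the controller for knowing it.

**Lemma IV.1 (Tracking a Sum).** Let $n,m\ge1$ and $0<\sigma\le e^{-9}/m$. Let $\xi_0$ be uniform on $[0,1]$, let $\xi_1,\dots,\xi_n$ be $\mathcal N(0,\sigma^2)$, and let all of them be independent. Suppose $Y_0,\dots,Y_n\in\{1,\dots,m\}$, where $Y_0$ is a function of $\xi_0$ and $Y_k$ is a function of $(Y_{k-1},\xi_k)$. Then, for $S=\sum_{k=0}^n\xi_k$ and every function $\hat S$ of $Y_n$,
$$\mathbb E|S-\hat S|\ge\frac{\sigma\sqrt n}{\log^2(2n)}.$$

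The proof is in Appendix E.

### A. Generating the Cost

Let $N\ge6$, and put
$$n=\min\{m,\lfloor N/2\rfloor-2\}\ge\tfrac17\min\{m,N\},\qquad\sigma=\frac{e^{-9}}{m\sqrt{\log(2m)}},\qquad\eta_0=\frac{\sigma\sqrt n}{\log^2(2n)}.$$
Clip $\xi_1,\dots,\xi_n$ to $[-1/m,1/m]$. The expected absolute change in their sum is at most
$$n\sigma e^{-1/(2m^2\sigma^2)}\le n\sigma(2m)^{-5}\le\eta_0/4.$$
Next, round all $n+1$ variables towards zero on a grid so fine that their sum changes by at most $\eta_0/4$. The resulting variables $\tilde\xi_k$ take finitely many values.

The MDP starts at a hub state and runs $n+1$ rounds of two steps, in which inputs have no effect. In round $k$ it moves to a state labelled $\tilde\xi_k$, charges a cost there, and returns to the hub. The cost is $\tilde\xi_0/9$ in round $0$ and $(\tilde\xi_k+1/m)/9$ afterwards. These costs are non-negative, and their sum $c$ lies in $[0,\frac13]$. Write $\bar c=\mathbb E[c]$.

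Back at the hub, the controller chooses an input $u$ from the finite set of possible values of $c$. An unrestricted policy can choose $u=c$.

For a mixed $m$-state controller, condition on all its internal randomness. Its memory values at the hub then satisfy the hypotheses of Lemma IV.1. Hence, for every $\tau\in\mathbb R$,
$$\mathbb E|c-u-\tau|\ge\eta:=\frac{\eta_0}{18}\ge\frac{\sqrt r}{K\log^{5/2}(2m)}.\tag{6}$$

The two endings below take at most two more steps. Any remaining steps are idle and free.

### B. Lower Bound for Safe-Optimal Control

Let $A=\alpha/\bar\alpha+\bar c\ge1$. The input $u$ costs $\frac16-\frac u2$. The system survives this step with probability
$$\bar\alpha(A-u)=\alpha+\bar\alpha(\bar c-u)\in[0,1].$$
Take $\lambda=\frac16+\frac A2$. Then $\lambda-L=\frac12(A+u-2c)>0$. Every admissible weight $a$ therefore satisfies
$$\begin{aligned}\mathbb E[aL]&\ge\lambda\alpha-\mathbb E[\mathbb 1_{\mathcal X^s}(x_N)(\lambda-L)]\\&=\lambda\alpha-\tfrac{\bar\alpha}2\,\mathbb E(A-c)^2+\tfrac{\bar\alpha}2\,\mathbb E(u-c)^2.\end{aligned}$$
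The policy $u=c$ has safety exactly $\alpha$. With $a=\mathbb 1_{\mathcal X^s}(x_N)$ it attains equality, and the last term vanishes.

By (6), every mixed $m$-state controller loses at least $\bar\alpha\eta^2/2$. This proves the lower bound in Theorem III.1. ∎

### C. Lower Bound for CVaR

Let $\gamma=\min\{\beta/2,1-\beta\}$. After input $u$, a final cost is drawn as follows.

| Final cost | $\frac13-u$ | $\frac13+u$ | $\frac13$ | $0$ |
|---|---|---|---|---|
| Probability | $2\gamma$ | $\gamma$ | $\beta-2\gamma$ | $1-\beta-\gamma$ |

Then $L\le1$. For $t=\frac13+\tau$,
$$\begin{aligned}\mathbb E[(L-t)^+\,|\,c,u]&\ge2\gamma(c-u-\tau)^++\gamma(c+u-\tau)+(\beta-2\gamma)(c-\tau)\\&=\gamma|c-u-\tau|+\beta(c-\tau).\end{aligned}$$
Equality holds for $u=c$ and $\tau=0$, so the optimal CVaR is $\frac13+\bar c$.

By (6), every mixed $m$-state controller loses at least $\gamma\eta/\beta\ge(1-\beta)\eta/2$. This proves the lower bound in Theorem III.2. ∎

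## V. Conclusion & Outlook

For finite MDPs with non-negative costs, we determined the worst-case price of a finite cost state up to logarithmic factors. At fixed risk levels, the rate for safe-optimal control is the square of the rate for CVaR. Neither grows further once the horizon exceeds the number of memory values.

The logarithmic gaps remain open. The lower bounds use MDPs whose size grows with $m$, so a particular system may need much less memory. We have not optimized the constants or tested the algorithm numerically. Extensions to continuous state spaces and to several accumulated resources are natural next steps.

## Appendix

### A. Analysis of the Recursion

We first bound the size of the grids and the error of one compression. We then sum these errors using a potential.

**Lemma A.1.** Every grid satisfies $|G_k(x)|\le3D^2/\kappa$.

*Proof.* Fix one of the $D$ depths at which an interval can be split.

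Suppose the first condition in (4) holds, and put $d=p_b-p_{b'}$. Since $\omega$ is $1$-Lipschitz, $\omega\le2d/\kappa+d\le3d/\kappa$ on $[p_{b'},p_b]$. The integral of $1/\omega$ over this slope range is thus at least $\kappa/3$. The slope ranges at one depth have disjoint interiors, and
$$\int_0^1\frac{dp}{\omega(p)}=2\ln\Big(1+\frac1{2\delta}\Big)\le2j.$$
Hence at most $6j/\kappa\le2D/\kappa$ intervals at this depth satisfy the first condition.

For an interval $[iw,(i+1)w]$, the second condition implies $i<1/\kappa$. At most $2/\kappa$ intervals at this depth satisfy it.

Each split adds one endpoint. Since $D\ge4$, we get $|G_k(x)|\le2+2D(D+1)/\kappa\le3D^2/\kappa$. ∎

For $c$ in a cell $[b,b']$, write $d(c)=\min\{c-b,b'-c\}$.

**Lemma A.2.** Let $[b,b']$ be a cell at $(k,x)$, and let $q\in[0,1]$. Let $g$ be affine with slope $s$, where $|s-q|\le\omega(q)$. If $W_k(x,\cdot)\le g$ at $b$ and $b'$, then
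$$V_k(x,c)\le g(c)+\kappa\,\omega(q)\,d(c)\qquad\text{for all }c\in\mathbb L\cap[b,b'].$$

*Proof.* The claim is immediate at the endpoints. If $c$ is not an endpoint, the cell is longer than $\delta^2$, so both conditions in (4) fail. We have
$$t_b(c)\le g(c)+(p_b-s)(c-b),\qquad t_{b'}(c)\le g(c)+(s-p_{b'})(b'-c).$$
If $s\notin[p_{b'},p_b]$, one of the two corrections is negative, and the claim follows. Otherwise both coefficients are at most
$$p_b-p_{b'}\le\tfrac\kappa2\,\omega(s)\le\kappa\,\omega(q).$$
Here the first inequality uses the concavity of $\omega$, and the second uses its Lipschitz property. ∎

Call $\Phi_0,\dots,\Phi_N:[0,R]\to[0,\infty)$ a *$\Lambda$-potential* if each function is $\Lambda$-Lipschitz and, for every cell and every $c\in\mathbb L$ in it,
$$\overline\Phi_{k+1}(c)+d(c)\le\Phi_k(c).\tag{7}$$
Here $\overline\Phi_{k+1}$ is the affine interpolation of $\Phi_{k+1}$ between the endpoints of the cell.

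**Lemma A.3.** The following are potentials:

(i) $\Phi_k(c)=\sum_{i=0}^{D-1}\operatorname{dist}(c,2^{-i}R\,\mathbb Z)$, with $\Lambda=D$;

(ii) $\Phi_k(c)=\frac\kappa2(N-k)(1+c)$, with $\Lambda=N\kappa/2$.

*Proof.* The Lipschitz bounds are clear, and so is (7) at endpoints. Let $c\in\mathbb L$ be interior to a cell. The cell then has length $2^{-i_0}R$ with $i_0<D$.

In (i), the terms with $i<i_0$ are affine on the cell. The other terms are non-negative and vanish at both endpoints. The term $i=i_0$ equals $d(c)$, which gives (7).

In (ii), the second condition in (4) fails, so $d(c)\le\frac\kappa2(1+c)$. ∎

The function in (i) is a rescaled partial sum of Takagi's function.

**Proposition A.4.** Let $\pi$ be any policy. Let $(a,v)$ be a function of $h_N$ with values in the convex hull of $\mathcal A(x_N)$. Put
$$\Gamma=\delta+\min\{\mathbb E^\pi[aL],\mathbb E^\pi[(1-a)L]\}\le\omega(\mathbb E^\pi a)\le1.$$
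Then
$$V_0(x_0,0)\le\mathbb E^\pi[aL+v+F]+\delta+\mathcal E,\tag{8}$$
where we may take

(i) $\mathcal E=\kappa D\,\Gamma$ if $\kappa D\le\frac12$;

(ii) $\mathcal E=N\kappa^2\,\omega(\mathbb E^\pi a)$ if $N\kappa^2\le1$.

*Proof.* Use the corresponding potential from Lemma A.3. In both cases $\kappa\Lambda\le\frac12$. All expectations are under $\pi$, and we abbreviate $\ell_i=\ell_i(x_i,u_i)$ and $f_i=f_i(x_i,u_i)$. For histories of positive probability, define
$$q_k=\mathbb E[a\,|\,h_k],\qquad s_k=q_k+\frac1R\,\mathbb E\Big[\sum_{i\ge k}\ell_i\,\Big|\,h_k\Big],$$
$$g_k=\mathbb E\Big[v+\sum_{i\ge k}\Big(f_i+\ell_i\big(a+\delta+\kappa\Lambda\,\omega(q_{i+1})\big)\Big)\,\Big|\,h_k\Big].$$
Note that $0\le s_k-q_k\le1/R=\delta/2$. We prove by backward induction that
$$V_k(x_k,c)\le s_kc+g_k+\kappa\,\omega(q_k)\,\Phi_k(c)\qquad\text{for all }c\in\mathbb L.\tag{9}$$
The variable $c$ is free here and need not equal the cost accumulated along $h_k$. At $k=N$, the claim follows from $V_N(x_N,c)\le ac+v$.

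**Step 1: One transition.** Assume (9) at time $k+1$. Fix $c\in\mathbb L$, and let $c'=\min\{c+\hat\ell_k,R\}\in\mathbb L$.

The slopes of $V_{k+1}$ are at most one. Also $\hat\ell_k\le1$, because $\ell_k\le1$ and $1\in\delta^2\mathbb Z$. Therefore
$$V_{k+1}(x_{k+1},c+\hat\ell_k)-V_{k+1}(x_{k+1},c')\le\hat\ell_k\,\mathbb 1_{\{c+\hat\ell_k>R\}}\le\hat\ell_k\,\frac{c+1}R.$$

Apply (9) at $c'$, using $s_{k+1}c'\le s_{k+1}(c+\hat\ell_k)$ and $\Phi_{k+1}(c')\le\Phi_{k+1}(c)+\Lambda\hat\ell_k$. Given $h_{k+1}$, the mean of $\hat\ell_k$ is $\ell_k$. Averaging over the rounding, the input drawn by $\pi$ and the next state gives
$$\begin{aligned}W_k(x_k,c)\le\mathbb E\Big[&\Big(s_{k+1}+\frac{\ell_k}R\Big)c+\kappa\,\omega(q_{k+1})\Phi_{k+1}(c)\\&+f_k+g_{k+1}+\ell_k\Big(s_{k+1}+\frac1R+\kappa\Lambda\,\omega(q_{k+1})\Big)\,\Big|\,h_k\Big].\end{aligned}$$

The coefficient of $c$ has conditional mean $s_k$. Since $(q_k)$ is a martingale and $\omega$ is concave, $\mathbb E[\omega(q_{k+1})|h_k]\le\omega(q_k)$. The second line has conditional mean at most $g_k$, because $s_{k+1}+1/R\le q_{k+1}+\delta$ and $\mathbb E[\ell_kq_{k+1}|h_k]=\mathbb E[\ell_ka|h_k]$. Thus
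$$W_k(x_k,c)\le s_kc+g_k+\kappa\,\omega(q_k)\Phi_{k+1}(c).\tag{10}$$

**Step 2: Compression.** On a given cell, consider the affine function
$$g(c)=s_kc+g_k+\kappa\,\omega(q_k)\overline\Phi_{k+1}(c).$$
By (10), it dominates $W_k(x_k,\cdot)$ at both endpoints. Its slope differs from $q_k$ by at most $\delta/2+\kappa\Lambda\,\omega(q_k)\le\omega(q_k)$. Lemma A.2 and (7) now give (9) at time $k$.

**Step 3: Conclusion.** We have
$$\mathbb E\sum_i\ell_iq_{i+1}=\mathbb E[aL],\qquad\mathbb E\sum_i\ell_i(1-q_{i+1})=\mathbb E[(1-a)L].$$
Hence $\mathbb E\sum_i\ell_i\,\omega(q_{i+1})\le\Gamma$. At $k=0$ and $c=0$, inequality (9) yields
$$V_0(x_0,0)\le\mathbb E[aL+v+F]+\delta+\kappa\Lambda\Gamma+\kappa\,\omega(\mathbb Ea)\,\Phi_0(0).$$
In case (i), $\Phi_0(0)=0$. In case (ii), $\Phi_0(0)=\Lambda=N\kappa/2$. This gives (8). ∎

### B. Proof of Theorem III.3 and of the Upper Bound in Theorem III.1

**Step 1: Enforcing the constraint.** Suppose case (i) or (ii) of Proposition A.4 applies. Run the recursion with the data (2). For the resulting controller, write $P_\lambda=\mathbb E[\hat a]$ and $C_\lambda=\mathbb E[\hat a\hat L]\ge0$. Both can be read from the initial line.

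Apply (5) and (8) to an optimal pair $(\pi,a)$, with $v=-\lambda a$. For every $\lambda\ge0$,
$$C_\lambda\le\bar J+\lambda(P_\lambda-\alpha),\qquad\bar J:=J_\alpha^\star+\delta+\mathcal E.\tag{11}$$

Apply them instead to a safest policy with $a=\mathbb 1_{\mathcal X^s}(x_N)$. This gives $P_\lambda\ge\alpha_{\max}-3/\lambda$. If $\alpha<\alpha_{\max}$, then $P_{\lambda_+}\ge\alpha$ for $\lambda_+=3/(\alpha_{\max}-\alpha)$. If $\alpha=\alpha_{\max}$, the same holds for all large $\lambda_+$, because the recursion can output only finitely many systems of plans.

At $\lambda_-=0$, use any Markov policy with weight zero. It satisfies (11) with $P=C=0$. Now bisect, maintaining $P_{\lambda_-}<\alpha\le P_{\lambda_+}$, until $\lambda_+-\lambda_-\le\delta$. This does not require $P_\lambda$ to be monotone.

Choose between the two controllers with probabilities $\theta_\pm$ such that $\theta_-P_{\lambda_-}+\theta_+P_{\lambda_+}=\alpha$. By (11),
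$$\mathbb E[\hat a\hat L]\le\bar J+\theta_+(P_{\lambda_+}-\alpha)(\lambda_+-\lambda_-)\le\bar J+\delta.$$

Storing the choice doubles the memory. By Lemma A.1, the resulting controller $\pi'$ has at most $6D^2/\kappa$ states. The weight $\mathbb E[\hat a|h_N]$ is admissible in $J_\alpha(\pi')$, so $\pi'$ has safety at least $\alpha$. By (3), $J_\alpha(\pi')\le J^\star_\alpha+\mathcal E+3\delta$.

For the optimal pair, $\Gamma\le\delta+\min\{J_\alpha^\star,1-\alpha\}$ and $\omega(\mathbb Ea)=\delta+\bar\alpha$. Hence
$$J_\alpha(\pi')-J^\star_\alpha\le4\delta+\begin{cases}\kappa D\min\{J^\star_\alpha,1-\alpha\}&\text{if }\kappa D\le\frac12,\\N\kappa^2\bar\alpha&\text{if }N\kappa^2\le1.\end{cases}\tag{12}$$

**Step 2: Theorem III.3.** Take $\delta\in(\zeta/8,\zeta/4]$ and $\kappa=\varepsilon/D$. Then (12) gives the stated error, with $m=\lfloor6D^3/\varepsilon\rfloor$.

The lines $t_b$ support the concave function $W_k(x,\cdot)$. Their minimum at $c$ is therefore attained at an endpoint of the cell containing $c$, or at $b=R$ if $c>R$. Binary search finds it in $O(\log m)$ operations.

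Building $G_k(x)$ evaluates $t_b$ only at points of $G_k(x)$. One pass thus takes $O(Tm\log m)$ operations. The bisection takes $O\big(\log\frac1{\zeta(\alpha_{\max}-\alpha)}\big)$ passes, and $\alpha_{\max}$ is found by ordinary dynamic programming.

**Step 3: Theorem III.1.** Given $m$, let $\delta$ be the largest power of two not exceeding $\bar\alpha/m^2$. Then $D\le K\log(m/\bar\alpha)$. Put
$$\kappa=6D^2/m,\qquad\rho=\min\{2\kappa D,N\kappa^2\}\le36D^4r.\tag{13}$$

If $\rho\le1$, then $\kappa\le1$ and (12) applies. Since $J^\star_\alpha\le\alpha$, the loss is at most $\rho\bar\alpha+4\delta\le40D^4\bar\alpha r$.

If $\rho>1$, apply the Derman–Strauch theorem to an optimal policy. The resulting Markov policy has the same safety and the same $\mathbb E[L]\le J^\star_\alpha+1-\alpha$. Its criterion is at most $\min\{\alpha,\mathbb E[L]\}$, so its loss is at most $\bar\alpha\le\rho\bar\alpha$. ∎

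### C. Proof of Theorem III.4

Let $\mathcal F$ be the convex set of trajectory functions $F+\psi(x_N,L)$. Here the $f_k$ are arbitrary, and each $\psi(x,\cdot)$ is concave, non-decreasing and $1$-Lipschitz on $[0,1]$.

Let $\delta$ be the largest power of two not exceeding $1/(2m^2)$. Define $\kappa$ and $\rho$ by (13), and put $\varepsilon_0=\rho+2\delta\le Kr\log^4(2m)$.

We first show that for each element of $\mathcal F$, some $m$-state controller exceeds its expectation under $\pi$ by at most $\varepsilon_0$.

- If $\rho>1$, use the Derman–Strauch policy. It loses at most one, because $\psi(x,L)-\psi(x,0)\in[0,1]$.
- If $\rho\le1$, let $\mathcal A(x)$ contain a supporting line of $\psi(x,\cdot)$, with slope in $[0,1]$, at each of the finitely many possible values of $L$. Under $\pi$, choose the line with $aL+v=\psi(x_N,L)$. The controller from the recursion satisfies $\psi(x_N,L)\le\hat aL+\hat v$. The claim follows from (3), (5) and (8), since $\mathcal E\le\rho$.

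The trajectory laws of mixed $m$-state controllers form the convex hull of the laws of finitely many deterministic controllers. This set is compact and convex, and the difference of expectations is bi-affine in the law and the test function. By the minimax theorem [20], one mixed controller $\pi'$ has error at most $\varepsilon_0$ on all of $\mathcal F$.

The class $\mathcal F$ contains every real multiple of every function of $(x_k,u_k)$ or of $x_N$. This forces the marginals to agree. In particular, $\mathbb E[L]$ is preserved. For $\varphi$ as in the theorem, the choice $\psi=(\varphi+L)/2$ gives the second claim with error $2\varepsilon_0$. ∎

### D. Proof of the Upper Bound in Theorem III.2

This is the standard argument for unbiased rounding. The case $m=1$ is trivial. For $m\ge2$, round the stage costs without bias to multiples of $w=1/(m-1)$, and let
$$y_0=0,\qquad y_{k+1}=\min\{1,y_k+\hat\ell_k\}.$$
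Then $y_N=\min\{1,\hat L\}$. Since $L\le1$, every policy satisfies
$$\mathbb E(y_N-L)^2\le\mathbb E(\hat L-L)^2\le\min\{w,Nw^2\}\le4r.$$

Apply the Derman–Strauch theorem to an optimal policy in the MDP with state $(x,y)$. This gives an $m$-state controller with the same law of $y_N$.

The CVaR of a random variable $X$ is the maximum of $\mathbb E[ZX]$ over $0\le Z\le1/\beta$ with $\mathbb EZ=1$. It is therefore $\beta^{-1/2}$-Lipschitz with respect to $\|\cdot\|_2$. Comparing $L$ with $y_N$ under each of the two policies bounds the loss by $4\sqrt{r/\beta}$. ∎

### E. Proof of Lemma IV.1

The memory must hold the coarse value of $\xi_0$, and also half a bit for each dyadic time scale of the recent past.

We write $H$, $\mathsf h$ and $I$ for entropy, differential entropy and mutual information, in nats. We use the data processing inequality and the maximum entropy bounds [21]
$$\mathsf h(X)\le\tfrac12\ln(2\pi e\,\mathbb EX^2),\qquad\mathsf h(X)\le\ln(2e\,\mathbb E|X|).$$

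Let $M=\log(2n)$ and $\theta=1/(\sigma\sqrt n)$. Suppose, for a contradiction, that $\theta\,\mathbb E|S-\hat S|<1/M^2$.

**Step 1: Little is forgotten.** Let $S_k=\xi_0+\dots+\xi_k$, and define
$$Z_k=\mathbb E[e^{\mathrm i\theta S_k}|Y_k],\qquad d_k=\mathbb E|e^{\mathrm i\theta S_k}-Z_k|^2=1-\mathbb E|Z_k|^2.$$
For $s<t$, the variable $Y_t$ is a function of $(Y_s,\xi_{s+1},\dots,\xi_t)$. Given these variables, $e^{\mathrm i\theta S_t}$ has mean $Z_se^{\mathrm i\theta(S_t-S_s)}$. Orthogonality of conditional expectations gives
$$\mathbb E\big|Z_t-Z_se^{\mathrm i\theta(S_t-S_s)}\big|^2=d_t-d_s.\tag{14}$$
Thus $d_k$ is non-decreasing. Moreover,
$$d_n\le\mathbb E|e^{\mathrm i\theta S}-e^{\mathrm i\theta\hat S}|^2\le2\theta\,\mathbb E|S-\hat S|\le2/M^2.$$

Let $B$ be the largest power of two not exceeding $(n+1)/2$, so that $B\ge n/4$. Consider the scales $w=2,4,\dots,B$. There are at most $M$ of them, and none if $B=1$.

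For each scale, $\sum_{t=B}^n(d_t-d_{t-w})\le wd_n$, and this sum has at least $n/2$ terms. The average over $t$ of $\sqrt{(n/w)(d_t-d_{t-w})}$ is therefore at most $\sqrt{2d_n}\le2/M$. We may thus fix $t\in\{B,\dots,n\}$ such that the numbers
$$e_w=\sqrt{d_n}+\frac wn+\sqrt{\frac nw(d_t-d_{t-w})}$$
satisfy $\sum_we_w\le\sqrt2+1+2\le5$.

**Step 2: Half a bit per scale.** Fix a scale $w$ and put $s=t-w$. The increment $X=\theta(S_t-S_s)$ is $\mathcal N(0,w/n)$ and independent of $Y_s$.

Estimate it by $\hat X=\operatorname{Im}(Z_t\overline{Z_s})$, which is a function of $(Y_s,Y_t)$. Then
$$X-\hat X=(1-|Z_s|^2)X+|Z_s|^2(X-\sin X)+\operatorname{Im}\big((Z_se^{\mathrm iX}-Z_t)\overline{Z_s}\big).$$
We bound the three terms using $|Z_s|\le1$, independence, $|X-\sin X|\le|X|^3/6$ and (14). This gives
$$\|X-\hat X\|_2\le e_w\sqrt{w/n}.$$

Let $X'=\theta(S_{t-w/2}-S_s)$ be the first half of the increment. It has variance $w/(2n)$, and $\|X'-X/2\|_2=\frac12\sqrt{w/n}$. Hence
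$$\|X'-\hat X/2\|_2\le\tfrac12(1+e_w)\sqrt{w/n}.$$
Since $X'$ is Gaussian and independent of $Y_s$,
$$I(X';Y_t\,|\,Y_s)\ge\mathsf h(X')-\mathsf h(X'-\hat X/2)\ge\tfrac12\ln2-e_w.$$

Given $Y_{t-w/2}$, the variable $Y_t$ is independent of $(Y_s,X')$. Therefore
$$I(X';Y_t\,|\,Y_s)\le H(Y_t|Y_{t-w})-H(Y_t|Y_{t-w/2}).$$
Summing over the scales gives
$$H(Y_t|Y_{t-B})\ge\tfrac12\ln B-5\ge\tfrac12\ln(n/4)-5.\tag{15}$$

**Step 3: The coarse value.** The variables $\xi_0,Y_{t-B},Y_t,\hat S$ form a Markov chain. Also,
$$\mathbb E|\xi_0-\hat S|\le\mathbb E|\xi_0-S|+\mathbb E|S-\hat S|\le2\sigma\sqrt n.$$
Since $\mathsf h(\xi_0)=0$, it follows that
$$I(Y_{t-B};Y_t)\ge I(\xi_0;\hat S)\ge-\mathsf h(\xi_0-\hat S)\ge-\ln(4e\sigma\sqrt n).\tag{16}$$

Adding (15) and (16) yields $\ln m\ge H(Y_t)\ge-\ln(8e^6\sigma)$. Thus $\sigma m\ge e^{-6}/8>e^{-9}$, which contradicts the hypothesis. ∎
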